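# A Cube-Root Stepsize Threshold for SCAFFOLD on Convex Problems under the ABC Variance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ABC condition allows the variance of an agent's stochastic gradient to be as large as $C[f_i(x)-f_i^*]+D$. Huang, Li and Pu proved that SCAFFOLD tolerates such noise when its local stepsize $\alpha$ is $\mathcal O(1/Q)$, where $Q$ is the number of local updates. We determine how far this restriction can be lifted for $L$-smooth convex objectives, assuming full participation, constant stepsizes, $\alpha=\mathcal O(1/(L+C))$ and a server stepsize at most one. The answer depends on $\Theta=\alpha^3C^2LQ$. When $\Theta$ is below an absolute constant, the averaged iterate converges up to an explicit noise floor, which vanishes if $D=0$ and the agents share a minimizer. When $\Theta$ is above another absolute constant, we construct, for any even number of agents, strongly convex objectives with a common minimizer and a worst-case oracle with $D=0$ on which no sample path converges to the minimizer. The error even grows by a factor exponential in the dimension. Hence $\alpha$ must decrease like $Q^{-1/3}$, whereas a polylogarithmic decrease suffices under the relaxed growth condition. We also show that, once $\alpha^2CLQ$ is large, the heterogeneity measure $\sigma_f^*$ contributes an unavoidable term of order $\Theta\sigma_f^*$ to the worst-case floor.

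## I. Introduction

Suppose that $n$ agents and a server cooperate to solve

$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

and that agent $i$ can only query stochastic gradients of its own $L$-smooth function $f_i$. Write $f_i^*=\inf f_i$, $f^*=\inf f$ and $\sigma_f^*=f^*-\frac1n\sum_i f_i^*$.

The relaxed growth condition [4] bounds the gradient variance by $B\|\nabla f_i(x)\|^2+D$. Huang, Li and Pu [1] replaced it by the weaker ABC bound $C[f_i(x)-f_i^*]+D$ of [3]. They found that SCAFFOLD [2] keeps its usual complexity, with $D+2C\sigma_f^*$ in the role of the variance. Since $\|\nabla f_i\|^2\le 2L(f_i-f_i^*)$, they also merged the $B$ term into the $C$ term.

Their theorem needs a local stepsize $\alpha\le 1/(Q\sqrt{84L(L+C)})$. With this choice, all $Q$ local updates together move no farther than about one gradient step. We ask whether ABC noise remains harmless for larger stepsizes. We study convex objectives, so that negative curvature cannot be the cause of a failure. The counterexamples also belong to the nonconvex problem class of [1].

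### A. Main Contribution

We consider full participation, constant stepsizes and a server stepsize $\eta_s\in(0,1]$. The lower bounds assume $\alpha\le 1/(L+C)$, an even $n$, and either of the two usual initializations of the control variates. There are three results, all stated in terms of

$$\Theta:=\alpha^3C^2LQ .$$

First, we find the largest admissible local stepsize under the ABC condition. Up to absolute constants, it is

$$\min\Big\{\frac1{L+C},\ \frac1{(C^2LQ)^{1/3}}\Big\}.$$

Below this level, SCAFFOLD converges on every convex problem with $D=\sigma_f^*=0$ (Theorem 3). For large $\Theta$, it fails on every sample path of a strongly convex problem with $D=\sigma_f^*=0$ (Theorem 1). Neither more agents nor a smaller server stepsize moves the threshold.

Second, we show that local updates amplify data heterogeneity. Once $\alpha^2CLQ$ is large, the error can stay at order $\Theta\sigma_f^*$ forever (Theorem 2). This is $\alpha^2CLQ$ times the floor $\alpha C\sigma_f^*$ suggested by the variance bound at the solution. Theorem 3 contains a matching term.

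Third, we separate the two variance conditions. Under relaxed growth, Theorem 3 only requires $\alpha L$ and $\alpha BL[1+\ln(1+\alpha QL)]^2$ to be small. Merging $B$ into $C$ therefore turns a polylogarithmic restriction into a polynomial one.

### B. Related Works

Khaled and Richtárik [3] studied SGD under the ABC condition and used the Huber function to show that this condition is strictly weaker than relaxed growth. The work [1] treats FedAvg [6] and SCAFFOLD, and [5] extends the FedAvg analysis to partial participation. Both give upper bounds for stepsizes $\mathcal O(1/Q)$. Our construction starts from the two numerical examples of [1]. One has noise of magnitude $\sqrt{f_i}$, and the other uses a Huber function shifted by a parameter $d$. We let $d$ depend on an optimization variable.

The stationary bias of stochastic SCAFFOLD is studied in [7], [8]. The closest analysis of long local phases is that of Tovmasyan et al. [9]. They prove matching upper and lower bounds under bounded variance and Hessian similarity, for the variant that recomputes its control variates at the server iterate. ProxSkip [10] communicates at random times and allows stepsizes independent of the communication frequency. To our knowledge, no earlier work identifies the quantity $\Theta$ or separates the two variance conditions for SCAFFOLD. Table I compares the stepsize ranges.

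Several of our tools are known. The upper bound uses the suffix comparison of Shamir and Zhang [11], with weights in the spirit of [12]. The work [9] also applies [11] to the corrected local objective and obtains a similar logarithm. Our Lyapunov function is that of [10] with a shifted center. The lower bounds of [13], [14] already convert centered noise into a drift that survives averaging.

**Table I.** Local stepsizes for SCAFFOLD, up to constants.

| Paper | Noise | Objectives | Local stepsize |
|---|---|---|---|
| [2] | bounded variance | convex or nonconvex | $1/(LQ)$ |
| [9], recomputed control variates | bounded variance | convex, Hessian similarity $\delta_H$ | $\min\{1/L,\ 1/(\delta_HQ)\}$ |
| [1] | ABC | nonconvex | at most $1/(Q\sqrt{L(L+C)})$ |
| This work | relaxed growth | convex | $1/(L+BL[1+\ln(1+Q)]^2)$ suffices |
| This work | ABC | convex | $\min\{1/(L+C),\ (C^2LQ)^{-1/3}\}$, sharp |

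## II. Assumptions and Algorithm

We keep both growth terms in order to compare them. Let $\mathcal F_t^\ell$ be the history before local step $\ell$ of round $t$, and let $\mathcal F_t=\mathcal F_t^0$.

**Assumption 1.** Given $\mathcal F_t^\ell$, the stochastic gradient $g_{i,t}^\ell$ queried at $x=x_{i,t}^\ell$ has mean $\nabla f_i(x)$ and satisfies

$$\mathbb E\big[\|g_{i,t}^\ell-\nabla f_i(x)\|^2\,\big|\,\mathcal F_t^\ell\big]\le C[f_i(x)-f_i^*]+B\|\nabla f_i(x)\|^2+D.\tag{2}$$

**Assumption 2.** Every $f_i$ is convex, $L$-smooth and bounded below, and $f$ has a minimizer $x^*$.

We study SCAFFOLD as given in [1, Algorithm 2]. Put $\tau=\alpha Q$, and let $h_{i,t}=c_{i,t}-\frac1n\sum_jc_{j,t}$ be the centered control variates. One round reads

$$\begin{aligned}
&x_{i,t}^0=x_t,\qquad x_{i,t}^{\ell+1}=x_{i,t}^\ell-\alpha(g_{i,t}^\ell-h_{i,t}),\quad 0\le\ell<Q,\\
&\hat x_t=\frac1n\sum_i x_{i,t}^Q,\qquad x_{t+1}=x_t+\eta_s(\hat x_t-x_t),\\
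&h_{i,t+1}=h_{i,t}+(\hat x_t-x_{i,t}^Q)/\tau .
\end{aligned}\tag{3}$$

Here $\sum_ih_{i,t}=0$ and $c_{i,t+1}=\frac1Q\sum_\ell g_{i,t}^\ell$. The averaged iterate is $\bar x_T=\frac1T\sum_{t<T}\hat x_t$.

## III. Lower Bounds for SCAFFOLD

Throughout this section, fix $L,C>0$, an even $n$, $\eta_s\in(0,1]$, $0<\alpha\le1/(L+C)$ and $Q$. Also fix one of the initializations $c_{i,0}=0$ and $c_{i,0}=\nabla f_i(x_0)$.

An *instance* consists of a point $x_0$, strongly convex $L$-smooth functions $f_i$, and oracles

$$g_i(x;\xi)=\nabla f_i(x)+\xi\,\mathsf n_i(x),\qquad \|\mathsf n_i(x)\|^2\le C[f_i(x)-f_i^*]\ \text{ for all }x.\tag{4}$$

The maps $\mathsf n_i$ are Borel, and each query uses an independent fair sign $\xi$. Thus Assumption 1 holds with $B=D=0$. The instance may depend on the fixed parameters. We set $K=10^{18}$ and do not optimize constants.

### A. Main Results

**Theorem 1.** Suppose $\Theta\ge K$. For every integer $J\ge0$, there is an instance on $\mathbb R^{6J+7}$ with $\sigma_f^*=0$ such that, on every sample path,

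$$f(x_t)-f^*\ge\tfrac12[f(x_0)-f^*]\quad\text{for all }t\ge 1,$$

$$f(x_t)-f^*\ge\tfrac12\,4^J[f(x_0)-f^*]>0\quad\text{for all sufficiently large }t.$$

Both bounds also hold for $\bar x_t$. If $c_{i,0}=\nabla f_i(x_0)$, each $f_i$ has strong convexity modulus at least $L/(\alpha QL)^2$.

**Theorem 2.** Suppose $\alpha^2CLQ\ge K$. For any prescribed value $\sigma_f^*>0$, there is an instance on $\mathbb R^7$ such that, on every sample path and for all $t\ge1$,

$$\min\{f(x_t),f(\bar x_t)\}-f^*\ge\Theta\sigma_f^*/K .$$

*Proof.* See Appendix A-C for both theorems. ∎

**Remark 1.** By strong convexity, $\|\nabla f(x_t)\|$ also stays bounded away from zero. This does not conflict with [1, Theorem 3]. The product $\alpha^2CLQ\cdot C\sigma_f^*$ occurs among the higher-order terms there, but the stepsize of that theorem keeps $\alpha^2CLQ$ below one.

**Remark 2.** FedAvg solves the instances of Theorem 1 with the same $\alpha$ and $Q$. Indeed, $\mathbb E\|g_i\|^2\le(2L+C)(f_i-f_i^*)$. If $\mu$ is the strong convexity modulus, one SGD step gives

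$$\mathbb E\|x^+-x^*\|^2\le(1-\alpha\mu)\|x-x^*\|^2-\alpha[2-\alpha(2L+C)][f_i(x)-f_i^*].$$

Hence FedAvg satisfies $\mathbb E\|x_t-x^*\|^2\le(1-\alpha\mu)^{Qt}\|x_0-x^*\|^2$.

### B. The Construction

Multiplying $f_i$ and $g_i$ by $2/L$ and $\alpha$ by $L/2$ preserves the iterates, $\alpha L$ and $\alpha C$. We therefore take $L=2$. Define

$$\delta=10^{-5}\alpha C,\quad q=\lfloor Q/1000\rfloor,\quad M=\delta^2\tau,\quad R=\tau\sqrt{t_0+1},$$

$$\mu=10^{-6}M/R^2,\quad r^\circ=(1-3\delta)R,\quad\omega=15M\tau/R,\quad\nu=10^{-4}\sqrt M .$$

Here $t_0=\lceil\tau\ln(1/\delta)\rceil$ if $c_{i,0}=0$, and $t_0=0$ otherwise. Let $d(r)=r/R$ for Theorem 1, and $d(r)\equiv1-3\delta$ for Theorem 2.

We have $\mu R^2=\Theta/(2\cdot10^{16})$, which is at least $50$ in Theorem 1. Since $\alpha C\le1$, the hypothesis of Theorem 1 implies that of Theorem 2. In both cases,

$$\begin{gathered}
\alpha\le\tfrac12,\qquad\delta\le10^{-5},\qquad\delta\tau\ge100,\qquad q\ge Q/2000,\\
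(t_0+3)\omega\le\delta R/20,\qquad|d'|\le\mu R/10 .
\end{gathered}\tag{5}$$

Let $H$ be the Huber function on $\mathbb R^3$, equal to $\frac12\|y\|^2$ for $\|y\|\le1$ and to $\|y\|-\frac12$ otherwise. Fix a unit vector $e\in\mathbb R^3$ and signs $s_i=(-1)^i$. For $(z,r,v)\in\mathbb R^3\times\mathbb R\times\mathbb R^2$, put

$$\begin{aligned}
y&=s_iz+d(r)e,\\
P(r,v)&=R^2\big[H(2+r/R,\ v/R)-r/R-\tfrac32\big],\\
\Phi_i(z,r,v)&=H(y)+P(r,v)+\tfrac\mu2\|(z,r,v)\|^2 .
\end{aligned}\tag{6}$$

The function $P$ is convex, $1$-smooth and nonnegative, and $P(0,0)=0$. So $\Phi_i$ is $\mu$-strongly convex, with smoothness constant at most $(1+1/R)^2+\mu\le2$.

We call one copy of $(z,r,v)$ a *block*. For now, its noise may depend on the local step $\ell$ and on a switch $\chi\in\{0,1\}$. Appendix A-C makes both of these functions of the query point. The noise is zero for $\ell\ge3q$. For $\ell<3q$, it is a random sign times

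$$\Big(\sqrt{300\delta H(y)/\alpha}\ e_z,\quad 0,\quad\chi\,\mathbf 1\{r\le r^\circ\}\sqrt{M/\alpha}\ e_v\Big).\tag{7}$$

Here $e_z$ is a unit vector orthogonal to $y$ and $e$, and $e_v$ is a unit vector orthogonal to $v$. Both are chosen in a Borel way.

The idea is as follows. When $r\approx r^\circ$, the agents pull $z$ in opposite directions, and each control variate cancels all but $\mathcal O(\delta)$ of the slope of $H$. Early in a round, the noise then carries $y$ to a distance of order $\delta\tau$. It returns before the round ends, so the server does not see the excursion. During the excursion, $f_i$ is large and the ABC condition permits extra noise. We spend this noise on $v$, and $P$ turns it into a force that increases $r$. That force holds $r$ near $r^\circ$, away from its optimal value $0$.

### C. Supporting Lemmas

Lemma 1 describes one excursion.

**Lemma 1.** Let $|a|\le1-2\delta$, $\|y^0\|\le1$, and

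$$y^{\ell+1}=y^\ell-\alpha\nabla H(y^\ell)+\alpha k^\ell+\zeta^\ell,\qquad0\le\ell<Q.$$

Assume that $\zeta^\ell$ is orthogonal to $y^\ell$ and $e$, with $\|\zeta^\ell\|^2=300\alpha\delta H(y^\ell)\mathbf 1\{\ell<3q\}$. Assume also that $\|k^\ell-ae\|\le\delta$ whenever $\|y^\ell\|\le1+\delta\tau$. Then:

1. $\|y^\ell\|\le1+\delta\tau$ for all $\ell$, and $\|y^\ell\|\le1$ for $\ell\ge456q$.
2. If $a\ge1-5\delta$ and $\|y^0-e\|\le5\delta$, then $H(y^\ell)\ge\alpha\delta\ell$ for $\ell\le3q$.

*Proof.* See Appendix A-A. ∎

Lemma 2 describes a full round on one block. Write the server iterate as $(z_t,r_t,v_t)$ and $h_{i,t}=(h^z_{i,t},h^r_{i,t},h^v_{i,t})$. For a scalar $a_t$, consider the conditions

$$\begin{aligned}
&\|z_t\|\le\delta/4,\qquad\|h^z_{i,t}-s_ia_te\|\le\delta/2,\qquad|a_t|\le1-2\delta,\\
&\|v_t\|\le\nu,\qquad\|h^v_{i,t}\|\le2\nu,\\
&-R/3\le r_t\le r^\circ+2\omega,\qquad|h^r_{i,t}|\le10M/R,\qquad\text{for all }i.
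\end{aligned}\tag{8}$$

We say that the block is *charged* in round $t$ if $a_t\ge1-5\delta$ and $r_t\ge(1-4\delta)R$.

**Lemma 2.** Suppose (8) holds in round $t$. For any signs and any switch values, (8) holds in round $t+1$ with

$$a_{t+1}=(1-1/\tau)a_t+d(r_t)/\tau.\tag{9}$$

Moreover:

1. $|r_{i,t}^\ell-r_t|\le\omega$ for all $i$ and $\ell$.
2. If the block is charged, then $H(y_{i,t}^\ell)\ge\delta\tau/2000$ for all $i$ and $q\le\ell<3q$.
3. If $r_t\le r^\circ-\omega$, and $\chi=1$ for all $i$ and $q\le\ell<3q$, then $r_{t+1}\ge r_t+\eta_s\tau\mu R$.

*Proof.* See Appendix A-B. ∎

## IV. Matching Convergence Analysis

### A. Convergence Results

Let $\Lambda=1+\ln(1+\alpha QL)$, and define the noise floor

$$\mathcal E=7\alpha\Lambda\big[D+(C+4BL)\sigma_f^*\big]+45\,\Theta\sigma_f^* .$$

We use the Lyapunov function

$$\Psi_t=\frac1{\eta_s}\|x_t-x^*\|^2+\frac{\tau^2}n\sum_i\|h_{i,t}-(1-\beta)\nabla f_i(x^*)\|^2,$$

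where $\beta\in[0,\frac12]$ is the constant defined in (13).

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\eta_s\in(0,1]$, and suppose

$$\alpha\le\min\Big\{\frac1{2L},\ \frac1{15C},\ \frac1{120BL\Lambda^2},\ \frac1{(200C^2LQ)^{1/3}}\Big\},\tag{10}$$

with $1/0=\infty$. Then, for every $n$, every deterministic initialization and every $T\ge1$,

$$\mathbb Ef(\bar x_T)-f^*\le2\Big(1+\frac{2\tau L}T\Big)\Big(\frac{\Psi_0}{\tau T}+\mathcal E\Big).\tag{11}$$

If, in addition, every $f_i$ is $\mu$-strongly convex, $D=\sigma_f^*=0$ and $\eta_s=1$, then

$$\mathbb E\Psi_T\le(1+\gamma)^{-T}\Psi_0,\qquad\gamma=\min\Big\{\frac{\tau\mu}2,\ \frac1{4(1+\tau L)}\Big\}.\tag{12}$$

*Proof.* See Appendix B-C. ∎

**Remark 3.** Theorem 1 shows that the last entry of (10) can be improved by at most an absolute factor. Next, suppose that (10) holds, $B=D=0$, $n$ is even and $\alpha^2CLQ\ge\max\{K,\Lambda\}$. By Theorems 2 and 3, the worst-case value of $\limsup_T\mathbb Ef(\bar x_T)-f^*$ then lies between $\Theta\sigma_f^*/K$ and $104\,\Theta\sigma_f^*$. In particular, this floor does not decrease with $n$.

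The threshold also determines how much local computation is needed at the tuning $\tau=1/\sqrt{\mu L}$, which is the analogue of the one used in [10].

**Corollary 1.** Let Assumptions 1 and 2 hold with $\mu$-strongly convex $f_i$ and $D=\sigma_f^*=0$. Set $\kappa=L/\mu$, $\eta_s=1$, $c_{i,0}=\nabla f_i(x_0)$ and $\alpha=1/(Q\sqrt{\mu L})$. If

$$Q\ge\max\big\{2\sqrt\kappa,\ \ 120B\sqrt\kappa\,[1+\ln(1+\sqrt\kappa)]^2,\ \ 15(C/L)\kappa^{3/4}\big\},$$

then $\mathbb E\Psi_T\le(1+\frac1{8\sqrt\kappa})^{-T}\Psi_0$. If instead $n$ is even and

$$(1+C/L)\sqrt\kappa\le Q\le10^{-9}(C/L)\kappa^{3/4},$$

then SCAFFOLD fails to converge to $x^*$ on some problem in this class.

*Proof.* Here $\alpha QL=\sqrt\kappa$ and $\Theta=(C/L)^2\kappa^{3/2}/Q^2$. Apply Theorems 3 and 1. ∎

Thus, for fixed $B$ and $C/L$, this tuning needs $\mathcal O(\sqrt\kappa\ln^2\kappa)$ local updates under relaxed growth, but order $\kappa^{3/4}$ under the ABC condition.

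### B. Supporting Lemmas

Translate so that $x^*=0$. Fix a round $t$, and take all expectations conditionally on $\mathcal F_t$. For a tuple $u=(u_1,\dots,u_n)$ of random vectors, write $|u|^2=\frac1n\sum_i\mathbb E\|u_i\|^2$. Put

$$g_i^*=\nabla f_i(0),\qquad\psi_i(x)=f_i(x)-f_i(0)-\langle g_i^*,x\rangle\ge0,\qquad b_i=h_{i,t}-g_i^* .$$

Smoothness gives $|g^*|^2\le2L\sigma_f^*$. Let $x^j=(x_{i,t}^j)_i$, $u^j=(\nabla\psi_i(x_{i,t}^j))_i$ and $X_j=|x^Q-x^j|$. Let $\sigma_j=|(g_{i,t}^j-\nabla f_i(x_{i,t}^j))_i|$, and set

$$\bar\psi_t=\frac1n\sum_i\mathbb E\psi_i(x_{i,t}^Q),\qquad I=\frac1n\sum_i\mathbb E\langle g_i^*,x_{i,t}^Q\rangle .$$

Noise matters more near the end of a round, so we weight the local steps. With $N=Q+1/(\alpha L)$ and $w_{-1}=1$, define for $0\le j<Q$

$$w_j=\frac{N+1/4}{N-j},\qquad\pi_j=w_j-w_{j-1},\qquad W=\sum_{j=0}^{Q-1}w_j,\qquad\beta=\frac{3\alpha CW}{2Q}.\tag{13}$$

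Finally, let $S_j=|u^j|^2+\sum_{k=0}^j\pi_k|u^j-u^k|^2$ and $S=\sum_jS_j$. Sums over $j$ run from $0$ to $Q-1$.

Lemma 3 bounds the effect of the local phase without using (2). Lemma 4 shows that its negative terms absorb the state-dependent part of the noise.

**Lemma 3.** Under Assumptions 1 and 2 and condition (10),

$$|x^Q-\tau b|^2\le\|x_t\|^2+\tau^2|b|^2-2\tau\bar\psi_t-\frac\alpha LS-\sum_j\pi_jX_j^2+\frac52\alpha^2\sum_jw_j\sigma_j^2 .$$

*Proof.* See Appendix B-A. ∎

**Lemma 4.** Under the same conditions, $\beta\le\frac12$ and

$$3\alpha^2\sum_jw_j\sigma_j^2\le\tau\bar\psi_t+\frac\alpha{2L}S+\sum_j\pi_jX_j^2+2\beta\tau I+\tau\mathcal E .$$

*Proof.* See Appendix B-B. ∎

## V. Conclusions

On convex problems with $\eta_s\le1$, the $1/Q$ stepsize restriction of [1] can be relaxed to $(C^2LQ)^{-1/3}$, and no further. Near this limit, the ABC condition is strictly harder for SCAFFOLD than relaxed growth, and heterogeneity produces a worst-case floor of order $\alpha^3C^2LQ\,\sigma_f^*$.

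These are worst-case statements about the variance condition. Our oracles are discontinuous and tailored to the stepsizes, and we do not claim the same threshold for minibatch sampling of smooth convex losses. We also leave open server stepsizes above one and the sharpness of the logarithmic factors in Theorem 3.

## Appendix A. Proofs of the Lower Bounds

### A. Proof of Lemma 1

Let $m_\ell=\max\{1,\|y^\ell\|\}$, so that $\nabla H(y^\ell)=y^\ell/m_\ell$ and $H(y^\ell)\le m_\ell$. For $|b|\le1$, put $y_b=y^\ell-\alpha\nabla H(y^\ell)+\alpha be$. Since $\zeta^\ell\perp y_b$,

$$\|y_b\|\le m_\ell-\alpha(1-|b|),\qquad\|y_b+\zeta^\ell\|\le\sqrt{m_\ell^2+300\alpha\delta m_\ell}\le m_\ell+150\alpha\delta.\tag{14}$$

Take $b=a$. As long as $m_\ell\le1+\delta\tau$, we get $m_{\ell+1}\le m_\ell+151\alpha\delta$ for $\ell<3q$, and $m_{\ell+1}\le\max\{1,m_\ell-\alpha\delta\}$ for $\ell\ge3q$. By induction, $m_\ell\le1+453q\alpha\delta\le1+\delta\tau$ throughout, and $m_\ell=1$ for $\ell\ge456q$. This proves part 1.

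For part 2, let $V(y)=H(y)+\langle e,y\rangle$, a smoothed form of the classical invariant of the equal-speed pursuit curve. It is convex and $2$-Lipschitz, and $V(y^0)\ge\frac32-10\delta\ge1$.

Suppose $\ell<3q$ and $V(y^\ell)\ge1$. Then $\|y^\ell\|\ge\frac12$, so $H(y^\ell)\ge m_\ell/8$. Now take $b=1$. Convexity gives

$$V(y_b)\ge V(y^\ell)+\alpha\langle e+\nabla H(y^\ell),\,e-\nabla H(y^\ell)\rangle\ge V(y^\ell).$$

As a function of $\|y\|^2$, $H$ has derivative $1/(2\max\{1,\|y\|\})$. By (14), $\|y_b+\zeta^\ell\|\le\frac54m_\ell$. Orthogonality therefore yields

$$V(y_b+\zeta^\ell)-V(y_b)\ge\frac{2\|\zeta^\ell\|^2}{5m_\ell}\ge15\alpha\delta .$$

Since $\|k^\ell-e\|\le6\delta$, we obtain $V(y^{\ell+1})\ge V(y^\ell)+3\alpha\delta$. Hence $V(y^\ell)\ge1+3\alpha\delta\ell$ for $\ell\le3q$. The claim follows from $V\le2H+\frac12$. ∎

### B. Proof of Lemma 2

We drop the indices $i,t$ on local quantities.

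*Step 1: bounds within the round.* Let $-R/2\le r\le R$ and $\|v\|\le4\sqrt M$. Then $\rho:=\sqrt{(r+2R)^2+\|v\|^2}$ lies in $[1.5R,3.1R]$, and $P=R(\rho-r-2R)$. Hence

$$\nabla_v\Phi_i=\lambda v,\qquad\partial_r\Phi_i=d'\langle\nabla H(y),e\rangle+\mu r-F,\tag{15}$$

where

$$\lambda=\frac R\rho+\mu\in\Big[\frac14,1\Big],\qquad F=\frac{R\|v\|^2}{\rho(\rho+r+2R)}\in\Big[\frac{\|v\|^2}{20R},\frac{\|v\|^2}{4R}\Big].$$

By (5), the first term of $\partial_r\Phi_i$ has absolute value at most $\mu R/10$. In particular, $|\partial_r\Phi_i|\le5M/R$.

We show by induction that $\|v^\ell\|\le4\sqrt M$ and $|r^\ell-r_t|\le15\alpha\ell M/R$. These bounds imply $-R/2\le r^\ell\le(1-2\delta)R$, so (15) applies and gives $|r^{\ell+1}-r^\ell|\le15\alpha M/R$.

Write $v^{\ell+1}=\tilde v+\alpha h^v$. The noise is orthogonal to $v^\ell$, so

$$\|\tilde v\|^2=(1-\alpha\lambda^\ell)^2\|v^\ell\|^2+\alpha M\,\mathbf 1\{\text{the }v\text{-noise is on}\}.\tag{16}$$

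This is at most $16M(1-3\alpha/16)$. Thus $\|\tilde v\|\le4\sqrt M-\frac38\alpha\sqrt M$, and $\|v^{\ell+1}\|\le4\sqrt M$. The induction is complete, and part 1 follows.

The $r$-coordinate has no noise, so $h^r_{i,t+1}$ is a difference of two averages of values of $\partial_r\Phi_j$. Hence $|h^r_{i,t+1}|\le10M/R$.

*Step 2: the coordinate $r$.* By (3),

$$r_{t+1}-r_t=-\frac{\eta_s\tau}{nQ}\sum_{i,\ell}\partial_r\Phi_i(z_i^\ell,r_i^\ell,v_i^\ell),\qquad |r_{t+1}-r_t|\le\omega.\tag{17}$$

If $r_t\le-R/4$, then all $r^\ell\le-R/5$ and all derivatives in (17) are negative.

If $r_t>r^\circ+\omega$, the $v$-noise is off throughout the round. Then $\|v^{\ell+1}\|\le(1-\alpha/4)\|v^\ell\|+2\alpha\nu$, so $\|v^\ell\|\le8\nu$ and $F\le0.16\mu R$. All derivatives in (17) are then positive.

These two cases and (17) give $-R/3\le r_{t+1}\le r^\circ+2\omega$.

Under the hypotheses of part 3, the $v$-noise is on for $q\le\ell<3q$. For those steps, (16) gives

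$$\|v^{\ell+1}\|^2\ge\|\tilde v\|^2-16\alpha\nu\sqrt M\ge(1-2\alpha)\|v^\ell\|^2+\alpha M/2 .$$

Since $\alpha q\ge1$, we get $\|v^\ell\|^2\ge\frac M4(1-\exp(-2))\ge M/5$ for $2q\le\ell<3q$. The average of $F$ over the round is therefore at least $\frac qQ\cdot\frac M{100R}\ge5\mu R$. The other terms of $\partial_r\Phi_i$ sum to at most $1.1\mu R$. Now (17) proves part 3.

*Step 3: the coordinate $v$.* Let $\bar\lambda=R/(r_t+2R)\in[\frac13,1]$. Step 1 gives

$$|\lambda^\ell-\bar\lambda|\le\mu+(\omega+4\sqrt M)/R\le5\delta.$$

For $\ell\ge3q$ there is no noise, so

$$\|v^{\ell+1}-h^v/\bar\lambda\|\le(1-\alpha/4)\|v^\ell-h^v/\bar\lambda\|+30\alpha\delta\nu .$$

Hence $v_i^Q=h_{i,t}^v/\bar\lambda+\varepsilon_i$, where $\|\varepsilon_i\|\le5\sqrt M\exp(-\tau/8)+120\delta\nu\le\nu$.

Let $\bar\varepsilon$ be the mean of the $\varepsilon_i$. By (3),

$$v_{t+1}=(1-\eta_s)v_t+\eta_s\bar\varepsilon,\qquad h^v_{i,t+1}=\Big(1-\frac1{\tau\bar\lambda}\Big)h^v_{i,t}+\frac{\bar\varepsilon-\varepsilon_i}\tau .$$

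So $\|v_{t+1}\|\le\nu$ and $\|h^v_{i,t+1}\|\le2\nu$.

*Step 4: the coordinate $z$.* The sequence $y^\ell=s_iz^\ell+d(r^\ell)e$ has $\|y^0\|\le1$. It follows the recursion of Lemma 1 with

$$k^\ell=s_ih^z-\mu s_iz^\ell+\alpha^{-1}[d(r^{\ell+1})-d(r^\ell)]e .$$

Whenever $\|y^\ell\|\le1+\delta\tau$, Step 1 and $M/R^2\le\delta^2/\tau$ give

$$\|k^\ell-s_ih^z\|\le\mu(2+\delta\tau)+15M/R^2\le\delta/20.\tag{18}$$

Thus Lemma 1 applies with $a=a_t$. If the block is charged, then $\|y^0-e\|\le5\delta$. Part 2 then follows from Lemma 1 and $\alpha q\ge\tau/2000$.

From step $456q$ on, $y^\ell$ lies in the unit ball, and so $y^{\ell+1}=(1-\alpha)y^\ell+\alpha k^\ell$. At least $Q/2$ such steps remain. By (18) and $\delta\tau\ge100$,

$$\|y^Q-s_ih^z\|\le2\exp(-\tau/2)+\delta/20\le\delta/10 .$$

Therefore $z_i^Q=h_{i,t}^z-s_id(r_t)e+\varepsilon_i'$, with $\|\varepsilon_i'\|\le\delta/10+\omega/R\le\delta/4$. Since $\sum_is_i=0$, the mean of the $z_i^Q$ is the mean $\bar\varepsilon'$ of the $\varepsilon'_i$. Hence $\|z_{t+1}\|\le\delta/4$. Moreover, by (9),

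$$h^z_{i,t+1}-s_ia_{t+1}e=\Big(1-\frac1\tau\Big)(h^z_{i,t}-s_ia_te)+\frac{\bar\varepsilon'-\varepsilon_i'}\tau ,$$

which has norm at most $\delta/2$. Finally, $|a_{t+1}|\le1-2\delta$ because $|d(r_t)|\le1-2\delta$. ∎

### C. Proofs of Theorems 1 and 2

*The instance.* Take $J=0$ for Theorem 2. For $x=(x^{(0)},\dots,x^{(J)},\theta)\in(\mathbb R^6)^{J+1}\times\mathbb R$, let

$$f_i(x)=\sum_{j=0}^J4^j\Phi_i(2^{-j}x^{(j)})+\frac\varsigma2\theta^2,\qquad\varsigma\in[1,2].$$

Each $f_i$ is $2$-smooth and $\mu$-strongly convex. Start from $x^{(0)}=(0,r^\circ,0)$, $x^{(j)}=0$ for $j\ge1$, and $\theta=\frac12$.

The coordinate $\theta$ has no noise and is the same for all agents. At local step $\ell<Q$ of round $t$, it equals

$$\tfrac12(1-\alpha\varsigma)^\ell\big[1-\eta_s+\eta_s(1-\alpha\varsigma)^Q\big]^t .$$

These are polynomials in $\varsigma$ of pairwise distinct degrees $tQ+\ell$. Their values are therefore pairwise distinct for all but countably many $\varsigma$, and we fix such a $\varsigma$. The oracle can then read $\ell$ from $\theta$. At all other values of $\theta$, it returns the exact gradient.

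Let $H_j$ be the value of $H(y)$ at the rescaled block $2^{-j}x^{(j)}$, and let $H_{-1}=0$. The $j$th block of $\mathsf n_i(x)$ is $2^j$ times (7), evaluated at the rescaled block with

$$\chi_j=\mathbf 1\big\{\max(H_j,H_{j-1})\ge\delta\tau/2000\big\}.$$

Since $M\chi_j\le2000\delta(H_j+H_{j-1})$,

$$\|\mathsf n_i(x)\|^2\le\frac{10300\,\delta}\alpha\sum_j4^jH_j\le C\sum_j4^jH_j.\tag{19}$$

Each rescaled block evolves as in Lemma 2. It satisfies (8) at $t=0$ with $a_0=0$, except that $a_0=1-3\delta$ for block $0$ when $c_{i,0}=\nabla f_i(x_0)$. Hence (8) holds for every block in every round.

*Block $0$ stays near $r^\circ$.* For $t\le t_0$, part 1 of Lemma 2 gives $r_t\ge r^\circ-t\omega\ge(1-4\delta)R$. By (9) and the choice of $t_0$, the block is charged in round $t_0$.

Suppose it is charged in a round $t\ge t_0$ and $r_t\ge r^\circ-(t_0+2)\omega$. By part 2, $\chi_0=1$ for $q\le\ell<3q$. If $r_t\le r^\circ-\omega$, part 3 gives $r_{t+1}\ge r_t$. Otherwise, $r_{t+1}\ge r^\circ-2\omega$. In either case the lower bound on $r_t$ persists, and the block remains charged by (5) and (9).

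Consequently, the $r$-coordinate of block $0$ is at least $(1-4\delta)R$ at every server iterate and every local iterate. The same holds at every $\bar x_t$.

*Proof of Theorem 2.* Here $d\equiv1-3\delta$. The function $f$ separates into a function of $z$ and a nonnegative function of $(r,v,\theta)$ that vanishes at the origin. The first is convex and even. Thus $x^*=0$, $f^*=d^2/2$, and $f(x)-f^*\ge\mu r^2/2$.

Evaluating $f_i$ at $z=-s_id\,e$, with all other coordinates zero, gives $0\le f_i^*\le\mu d^2/2$. So $0<\sigma_f^*\le\frac12$.

On $\{r\ge1\}$ we have $f_i-f_i^*\ge H_0$, and (19) implies (4). Redefine $\mathsf n_i=0$ on $\{r<1\}$, a set that no trajectory visits. Then (4) holds everywhere, and at $x_t$ and $\bar x_t$,

$$f-f^*\ge0.4\mu R^2=2\cdot10^{-17}\Theta\ge\Theta\sigma_f^*/K .$$

For $c>0$, replace $f_i$, $g_i$ and $x_0$ by $c^2f_i(\cdot/c)$, $c\,g_i(\cdot/c;\xi)$ and $cx_0$. This preserves $L$ and $C$ and multiplies both sides by $c^2$, giving any prescribed $\sigma_f^*$. ∎

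*Proof of Theorem 1.* Here $d(r)=r/R$. Every $f_i$ has minimum value $0$ at the origin. Hence $\sigma_f^*=0$, and (19) implies (4).

Suppose block $j-1$ is charged in all sufficiently late rounds. In those rounds, $\chi_j=1$ for $q\le\ell<3q$. By part 3 of Lemma 2, the rescaled $r$-coordinate of block $j$ increases by at least $\eta_s\tau\mu R$ per round until it exceeds $r^\circ-\omega$. Afterwards it stays at least $r^\circ-2\omega$. By (9), block $j$ is then charged in all sufficiently late rounds. By induction, this holds for block $J$.

Thus $f\ge0.4\mu R^2$ at every $x_t$ and $\bar x_t$. For large $t$, the rescaled $r$-coordinate of block $J$ exceeds $0.9R$ at both points, so $f\ge0.4\cdot4^J\mu R^2$ there. On the other hand, $\mu R^2\ge50$ gives

$$0<f(x_0)\le\tfrac12+\tfrac12\mu R^2+\tfrac14\le0.6\mu R^2 .$$

Both bounds follow. If $t_0=0$, then $\mu\ge50/\tau^2\ge L/(\alpha QL)^2$. ∎

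## Appendix B. Proofs of the Upper Bound

By (2) and smoothness, the variance grows at most quadratically in $x$. All iterates therefore have finite second moments.

### A. Proof of Lemma 3

The local updates of agent $i$ are SGD steps on $\phi_i(x)=\psi_i(x)-\langle b_i,x\rangle$. This function is convex and $L$-smooth, with $\phi_i(0)=0$. Put

$$\varphi_j=\frac1n\sum_i\mathbb E\phi_i(x_i^j),\qquad\Delta_j=\varphi_{j+1}-\varphi_j,\qquad G_j=|u^j-b|.$$

Convexity and smoothness give

$$-\alpha G_j^2\le\Delta_j\le-\alpha\Big(1-\frac{\alpha L}2\Big)G_j^2+\frac{L\alpha^2}2\sigma_j^2.\tag{20}$$

Let $y=(y_i)$ be $\mathcal F_t^j$-measurable. Expand $|x^{j+1}-y|^2$ and use the standard inequality

$$\langle\nabla\phi_i(x),x-y_i\rangle\ge\phi_i(x)-\phi_i(y_i)+\frac1{2L}\|\nabla\psi_i(x)-\nabla\psi_i(y_i)\|^2 .$$

Add $2\alpha$ times the upper bound in (20). Since $\alpha L\le\frac12$, this yields

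$$\begin{aligned}
&|x^{j+1}-y|^2+2\alpha\Big[\varphi_{j+1}-\frac1n\sum_i\mathbb E\phi_i(y_i)\Big]\\
&\qquad\le|x^j-y|^2-\frac\alpha L\big|u^j-(\nabla\psi_i(y_i))_i\big|^2-\frac{\alpha^2}2G_j^2+\frac32\alpha^2\sigma_j^2 .
\end{aligned}\tag{21}$$

First take $y=0$ and sum over $j$. By (20), $-\frac{\alpha^2}2G_j^2\le\frac\alpha2\Delta_j$. We also have the identities

$$|x^Q-\tau b|^2=|x^Q|^2+\tau^2|b|^2+2\tau(\varphi_Q-\bar\psi_t),\qquad\sum_j(\varphi_Q-\varphi_{j+1})=\sum_jj\Delta_j .$$

Together these give

$$\begin{aligned}
|x^Q-\tau b|^2\le{}&\|x_t\|^2+\tau^2|b|^2-2\tau\bar\psi_t-\frac\alpha L\sum_j|u^j|^2\\
&+\frac32\alpha^2\sum_j\sigma_j^2+2\alpha\sum_j\Big(j+\frac14\Big)\Delta_j .
\end{aligned}\tag{22}$$

Next take $y=x^k$ in (21) and sum over $j\ge k$:

$$X_k^2+2\alpha\sum_{j\ge k}(Q-j)\Delta_j\le-\frac\alpha L\sum_{j\ge k}|u^j-u^k|^2+\frac32\alpha^2\sum_{j\ge k}\sigma_j^2.\tag{23}$$

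Multiply (23) by $\pi_k$, sum over $k$, and add the result to (22). The weights satisfy $\sum_{k\le j}\pi_k=w_j-1$ and

$$j+\frac14=(w_j-1)(Q-j)+\frac{w_j-1}{\alpha L}.$$

So the only increments left on the right are $\frac2L\sum_j(w_j-1)\Delta_j$. By (20), they are at most $\alpha^2\sum_j(w_j-1)\sigma_j^2$. The total coefficient of $\alpha^2\sigma_j^2$ is then $\frac32w_j+w_j-1\le\frac52w_j$. ∎

### B. Proof of Lemma 4

*Step 1: the weights.* We have $N-j\ge3$ for $0\le j<Q$. Also, $\pi_0=1/(4N)$, and $\pi_j=w_jw_{j-1}/(N+\frac14)$ for $j\ge1$. It follows that

$$\pi_j\ge\frac{w_j^2}{5N},\qquad\frac{\pi_j}{w_{j-1}}\le\frac{w_j}N.\tag{24}$$

Comparing the sum $W$ with an integral, and using $\ln(1+s)\le s/\sqrt{1+s}$, we get

$$\frac WQ\le\frac{13}{12}\Big(1+\frac1{\tau L}\Big)\ln(1+\tau L)\le1.1\min\{\Lambda,\sqrt{1+\tau L}\}.\tag{25}$$

Let $\Gamma=\alpha^2C^2(1+\tau L)=\alpha^2C^2+\Theta$. By (10), $\Gamma\le1/100$. Hence $\beta\le1.65\sqrt\Gamma\le\frac12$.

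*Step 2: a weighted bound on the gradients.* Let $\bar u^j=w_j^{-1}\sum_{k\le j}\pi_ku^k$ and $\bar u^{-1}=0$. Jensen's inequality gives $w_j|u^j-\bar u^j|^2\le S_j$. Moreover,

$$\bar u^j-\bar u^{j-1}=\frac{\pi_j}{w_{j-1}}(u^j-\bar u^j).$$

By (24) and the Cauchy–Schwarz inequality, $|\bar u^j|\le\frac1N\sum_k\sqrt{w_kS_k}\le\sqrt{WS}/N$. The triangle inequality and (25) now give

$$\sum_jw_j|u^j|^2\le(1+W/N)^2S\le5\Lambda^2S.\tag{26}$$

*Step 3: the variance.* By convexity, $f_i(x_i^j)\le f_i(x_i^Q)+\langle\nabla f_i(x_i^j),x_i^j-x_i^Q\rangle$. Also, $\nabla f_i(x_i^j)=u_i^j+g_i^*$. Averaging (2) over the agents therefore gives

$$\sigma_j^2\le C(\bar\psi_t+I)+C(|u^j|+|g^*|)X_j+2B|u^j|^2+\bar\sigma^2,\tag{27}$$

where $\bar\sigma^2=D+(C+4BL)\sigma_f^*$. Multiply (27) by $3\alpha^2w_j$ and sum over $j$. We bound the four terms in turn.

The first contributes $2\beta\tau(\bar\psi_t+I)\le\tau\bar\psi_t+2\beta\tau I$.

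For the second, Young's inequality, (24) and $N\alpha^4C^2=\alpha\Gamma/L$ give

$$3\alpha^2Cw_j(|u^j|+|g^*|)X_j\le\pi_jX_j^2+\frac{45\alpha\Gamma}{2L}\big(|u^j|^2+2L\sigma_f^*\big).$$

This is the step that requires $\Theta$ to be small. Its sum over $j$ is at most $\sum_j\pi_jX_j^2+\frac\alpha{4L}S+45\Gamma\tau\sigma_f^*$.

By (26) and (10), the third contributes at most $30\alpha^2B\Lambda^2S\le\frac\alpha{4L}S$.

By (25), the fourth contributes at most $3.3\alpha\tau\Lambda\bar\sigma^2$.

Since $45\Gamma\le3\alpha C+45\Theta$, the constant terms sum to at most $\tau\mathcal E$. ∎

### C. Proof of Theorem 3

Let $b_i^+=h_{i,t+1}-g_i^*$. By (3), $x_i^Q-\tau b_i=\hat x_t-\tau b_i^+$. Both $b^+$ and $g^*$ sum to zero over the agents, so

$$|x^Q-\tau b|^2=\mathbb E\|\hat x_t\|^2+\tau^2|b^+|^2,\qquad I=\frac\tau n\sum_i\mathbb E\langle g_i^*,b_i-b_i^+\rangle .$$

The second identity explains the shifted center of $\Psi_t$, since it gives

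$$\tau^2|b^+|^2-\tau^2|b|^2-2\beta\tau I=\tau^2|b^++\beta g^*|^2-\tau^2|b+\beta g^*|^2 .$$

By convexity of the squared norm, $\eta_s^{-1}(\|x_{t+1}\|^2-\|x_t\|^2)\le\|\hat x_t\|^2-\|x_t\|^2$. Combining these relations with Lemmas 3 and 4 yields

$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-\tau\bar\psi_t-\frac\alpha{2L}S-\frac{\alpha^2}2\sum_j\sigma_j^2+\tau\mathcal E.\tag{28}$$

*Proof of (11).* Take full expectations, and set $A=\Psi_0+T\tau\mathcal E$. Summing (28) gives $\tau\sum_{t<T}\mathbb E\bar\psi_t\le A$ and $\mathbb E\Psi_T\le A$.

Let $\tilde x_i=\frac1T\sum_{t<T}x_{i,t}^Q$. By (3), $\bar x_T-\tilde x_i=\tau(h_{i,T}-h_{i,0})/T$. Hence

$$\frac1n\sum_i\mathbb E\|\bar x_T-\tilde x_i\|^2\le\frac{2(\Psi_0+\mathbb E\Psi_T)}{T^2}\le\frac{4A}{T^2}.$$

As in the proof of [1, Lemma 5], smoothness and $\|\nabla\psi_i\|^2\le2L\psi_i$ give

$$\psi_i(\bar x_T)\le2\psi_i(\tilde x_i)+L\|\bar x_T-\tilde x_i\|^2 .$$

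Average over $i$, and use $\frac1n\sum_i\psi_i=f-f^*$ and Jensen's inequality. This gives $\mathbb Ef(\bar x_T)-f^*\le\frac{2A}{\tau T}+\frac{4LA}{T^2}$, which is (11).

*Proof of (12).* Now $g^*=0$, $\mathcal E=0$ and $x_{t+1}=\hat x_t$. Condition on $\mathcal F_t$ again. Strong convexity gives $\bar\psi_t\ge\frac\mu2\mathbb E\|x_{t+1}\|^2$.

The vectors $\tau h_{i,t+1}$ are obtained by centering $\alpha\sum_jg_{i,t}^j$ over the agents, and the noise terms are martingale differences. Therefore

$$\tau^2|b^+|^2\le2\alpha\tau\sum_j|u^j|^2+2\alpha^2\sum_j\sigma_j^2\le4(1+\tau L)\Big[\frac\alpha{2L}S+\frac{\alpha^2}2\sum_j\sigma_j^2\Big].$$

Substituting both bounds into (28) gives $(1+\gamma)\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t$, and (12) follows. ∎
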